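# INPUT DESIGN AT FIXED GAIN FOR GRADIENT-BASED ADAPTIVE ESTIMATORS: A TRACE CRITERION FROM ORDER THREE

Claude

*Autonomous unpublished manuscript*

**Abstract** The fastest asymptotic convergence of the LMS equation error estimator is sought when the gain is fixed and the input is free. The plant is stable, noise-free and of exact order $N$, with no zeros on the unit circle. The input is bounded, and the gain is small enough that no update overshoots. For $N\ge3$ we show that the input can steer the transition matrix of the estimator to a positive multiple of any matrix with positive determinant. Consequently the best convergence rate equals the bound imposed by the determinant. To first order in the gain it is set by the largest attainable mean eigenvalue of the regressor covariance, which can exceed the best minimum eigenvalue by any factor. The inputs concerned depend on the plant and the gain. For $N=1$ and $N=2$ the conclusion fails whenever the plant is multiplied by a large enough constant.

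**Keywords** adaptive estimation; LMS algorithm; experiment design; convergence rate; controllability.

## 1. INTRODUCTION

Consider a plant $A(z)y_k=B(z)u_k$ of order $N$, where $z$ is the unit delay. Its $d=2N+1$ coefficients may be estimated from the regressor

$$X_k=(y_{k-1},\dots,y_{k-N},u_k,\dots,u_{k-N})' \tag{1.1}$$

by the LMS algorithm with gain $\mu$. In the absence of noise the parameter error obeys

$$v_{k+1}=(I-\mu X_kX_k')v_k,\qquad v_n=\Phi_nv_0. \tag{1.2}$$

Bitmead, Anderson and Ng (1984) showed that, for a suitable stationary input and small $\mu$, the error decays at least about as fast as $(1-\mu\alpha)^n$. Here $\alpha$ is the minimum eigenvalue of the covariance of $X_k$. They then asked how to select the input for a given $\mu$, and proposed maximizing $\alpha$. They set the trace criterion aside because it can destroy identifiability, and they warned that their rate estimate might be conservative. The minimum eigenvalue criterion was studied further by Mareels et al. (1987) and is supported by averaging theory (Anderson et al. (1986)).

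The analysis behind this criterion fixes the input and then makes the gain small. The design problem takes these steps in the opposite order. We therefore ask: *once the gain is fixed, how fast can the plant input make (1.2) converge?*

One limit is immediate. Since $\|\Phi_n\|^d\ge\det\Phi_n$,

$$\gamma(u):=\liminf_{n\to\infty}\frac{-\log\|\Phi_n\|}{n}\ \le\ \delta(u):=\liminf_{n\to\infty}\frac{-1}{nd}\sum_{k<n}\log(1-\mu|X_k|^2). \tag{1.3}$$

For small $\mu$ the right side is about $\mu/d$ times the trace of the covariance. Equality calls for all directions to contract at the same rate.

Two ways of arranging this are known in other settings. For transversal filters, perfect sequences make successive regressors orthogonal (Antweiler and Dörbecker (1994)). In (1.1) the plant generally prevents this, and every attainable covariance may be badly conditioned.

The second way is to exchange slow and fast directions by rotations. It underlies stabilization by vibration or noise (Meerkov (1980), Arnold, Crauel and Wihstutz (1983)). The closest general result is that of Bochi and Morris (2015): if a compact set of invertible matrices has no dominated splitting, then arbitrarily small perturbations of the set bring its best rate arbitrarily near the determinant bound. We use the same idea of exchange. However, the factors in (1.2) cannot be perturbed, supplemented by rotations or freely ordered, since they all come from one scalar signal passing through the plant.

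Under assumptions (A1) and (A2) below, Section 2 shows that this signal can nevertheless produce every rotation exactly, up to a scalar factor, when $N\ge3$. Section 3 deduces that $\sup\gamma=\sup\delta$ for these plants, and shows that the order three cannot be lowered.

## 2. STEERING THE TRANSITION MATRIX

We assume the following throughout.

**(A1)** The real polynomials $A,B$ are coprime, $A(0)=1$ and $\max(\deg A,\deg B)=N\ge1$. Further, $A$ has no zeros in $|z|\le1$ and $B$ has none on $|z|=1$.

**(A2)** The plant is at rest before time $0$, and an input is *admissible* if $|u_k|\le U$ for all $k$. The gain satisfies $0<\mu L<1$, where $L$ is the supremum of $|X_k|^2$ over all $k$ and all admissible inputs.

Write $u=Aw$ and $y=Bw$. Then

$$X_k=\phi(z)w_k,\qquad \phi=(zB,\dots,z^NB,\ A,zA,\dots,z^NA)'. \tag{2.1}$$

By coprimeness and the degree condition, the entries of $\phi$ form a basis of the polynomials of degree less than $d$. The values of $\phi$ at up to $d$ distinct points are therefore independent. This remains true when derivatives are used at repeated points.

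The steady state regressors of the tone $w_k=\cos\omega k$ span the range $\Pi_\omega$ of

$$M(\omega)=\operatorname{Re}\,\phi(e^{-i\omega})\phi(e^{-i\omega})^*.$$

This range is a plane for $0<\omega<\pi$ and a line for $\omega=0,\pi$.

A *burst* of length $n$ is an admissible input for which $w_k=0$ outside $0\le k<n-2N$. It leaves the plant at rest, and we call $\Phi_n$ its matrix. Bursts can be concatenated and scaled down to zero, so their matrices form a path-connected semigroup $\mathcal S$. Put $\Gamma=\{cg:c>0,\ g\in\mathcal S\}$.

Two kinds of burst will be useful. First, any finitely supported $w$, multiplied by a small $\epsilon$, gives a burst with matrix $I-\mu\epsilon^2\sum X_kX_k'+O(\epsilon^4)$. Repeating it $\lfloor t/(\mu\epsilon^2)\rfloor$ times gives $\exp(-t\sum X_kX_k')$ in the limit. Taking $n$ samples of a sum of tones and $t=1/n$, and letting $n\to\infty$, we obtain

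$$\exp\Big(-\sum_l t_lM(\omega_l)\Big)\in\overline{\mathcal S}\qquad(t_l\ge0). \tag{2.2}$$

Second, let $w$ have period $T\ge d$ and satisfy $|w_k|\le w_*:=U/\|A\|_1$, where $\|A\|_1$ is the sum of the moduli of the coefficients of $A$. Let $W$ be the steady state transition matrix over $0\le k<T$. Truncating $w$ to $0\le k<(n+1)T$ gives

$$g_1W^ng_2\in\mathcal S\qquad(n\ge0). \tag{2.3}$$

Here $g_2$ comes from the first period and $g_1$ from the final transient. Neither depends on $n$.

We shall apply the following criterion, in which $\Lambda^j$ is the $j$th exterior power. It belongs to the theory of San Martin and Tonelli (1995) and is a form of the invariant cone test of Castelani et al. (2021). A direct proof is included for completeness.

**Lemma 1**

*Let $\mathcal S$ be any path-connected semigroup of real $d\times d$ matrices with positive determinant, and let $\Gamma$ consist of their positive multiples. Let $\mathcal C_j$ be the closed convex cone generated by $\{\Lambda^jg:g\in\mathcal S\}$. Suppose that $\Gamma$ has an interior point and that each of $\mathcal C_1,\dots,\mathcal C_{d-1}$ contains a line through the origin. Then $\Gamma$ contains every matrix with positive determinant.*

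Most of the required lines come from an effect of finite gain. A strong tone makes LMS act as a notch filter (Glover (1977)). Just beside the notch the phase shift is nearly $90^\circ$, so a weak tone placed there mainly rotates the parameter error. The next lemma makes this precise.

**Lemma 2**

*Let $2\le r\le d-2$. There are a sum of tones $\bar w$, with $|\bar w_k|\le w_*/2$ and regressors spanning $r$ dimensions, and a further tone $\tilde w$, with a common period $T\ge d$, such that the following holds. For small $\epsilon>0$, the eigenvalues of the one-period matrix $W(\epsilon)$ of $\bar w+\epsilon\tilde w$ are*

*(i) $1$, with multiplicity $d-r-2$;*

*(ii) a non-real pair $\lambda,\bar\lambda$, with $|\lambda|<1$ and $\lambda\to1$ as $\epsilon\to0$;*

*(iii) $r$ others, which remain in a disc of radius less than one.*

Lemma 2 will cover $j\le d-3$. The last two cones require the presence of at least three past outputs in (1.1).

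**Lemma 3**

*If $N\ge3$, then $\mathcal C_{d-1}$ and $\mathcal C_{d-2}$ each contain a line through the origin.*

**Lemma 4**

*If $N\ge3$, then $\Gamma$ has an interior point. Indeed, the positive multiples of the matrices of bursts of some fixed length contain a nonempty open set.*

The four lemmas are proved in the appendix. Together they give our main result.

**Theorem 1**

*Assume (A1), (A2) and $N\ge3$. Every real $d\times d$ matrix with positive determinant is a positive multiple of the matrix of a burst. All rotations are obtained in this way from bursts of a single length $\ell_1$, which depends on the plant, $\mu$ and $U$.*

**Proof**

For $1\le j\le d-3$ apply Lemma 2 with $r=d-j-1$ and a fixed small $\epsilon$. Then $\lambda$ and $\bar\lambda$ are simple eigenvalues of $\Lambda^jW$, and all its other eigenvalues have smaller modulus. If $Y$ is the spectral projector for $\lambda$, then

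$$|\lambda|^{-n}\Lambda^jW^n-2\operatorname{Re}\big[(\lambda/|\lambda|)^nY\big]\to0.$$

The limit points of $(\lambda/|\lambda|)^n$ form a subgroup of the unit circle with at least three elements. The convex cone they generate is thus the whole complex plane. By (2.3), $\mathcal C_j$ contains

$$\pm(\Lambda^jg_1)(\operatorname{Re}Y)(\Lambda^jg_2),$$

and this is nonzero because $\operatorname{tr}Y=1$. Lemmas 1, 3 and 4 now give the first assertion.

Let $g$ belong to the open set of Lemma 4. Given a rotation $R$, choose a burst realizing $Rg^{-1}$ up to scale. Placing it after the bursts of Lemma 4 realizes a neighbourhood of $R$ with one length. Compactness of the rotation group, and padding with zeros, give $\ell_1$. ∇∇∇

## 3. EXPERIMENT DESIGN AT FIXED GAIN

Fix a power limit $P$ with $0<2P\le U^2$. Let $\gamma^*$ and $\delta^*$ be the suprema of $\gamma(u)$ and $\delta(u)$ over admissible inputs with $\limsup n^{-1}\sum_{k<n}u_k^2\le P$. With $H=B/A$, put

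$$\tau=P\,\frac{N\|H\|_\infty^2+N+1}{2N+1}. \tag{3.1}$$

As the proof below shows, $\tau$ is the largest attainable mean eigenvalue of the regressor covariance.

**Theorem 2**

*Assume (A1), (A2) and $N\ge3$.*

*(a) For every admissible input $u$, with regressors $X_k$, there is an admissible input $\tilde u$ which differs from $u$ in $O(\sqrt n)$ of the first $n$ samples and whose transition matrix satisfies*

$$\log\|\tilde\Phi_n\|=\frac1d\sum_{k<n}\log(1-\mu|X_k|^2)+O(\sqrt n). \tag{3.2}$$

*(b) We have $\gamma^*=\delta^*$, and*

$$\mu\tau\le\gamma^*\le\frac{\mu\tau}{1-\mu L}. \tag{3.3}$$

*(c) The value $\gamma^*$ is approached by periodic inputs, within both limits, whose transition matrix over $d$ periods is a multiple of the identity.*

**Proof**

The plant can be brought to rest from any reachable state in a fixed number $\ell_0$ of admissible samples. To do so, apply zero input until the last $N$ values of $w$ have modulus at most $w_*$, and then impose $w_k=0$ for $2N$ samples.

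(a) Divide time into blocks, the $i$th having length $\ell_1+i+\ell_0$. In each block use a burst realizing a rotation $R_i$, then copy $u$ for $i$ samples, and then bring the plant to rest. The transition matrix $W_i$ of the last two parts does not depend on $R_i$.

Let $V_1\Sigma V_2'$ be a singular value decomposition of the transition matrix accumulated before the block, with $\Sigma$ decreasing. Let $V_3\Delta V_4'$ be one of $W_i$, with $\Delta$ increasing. As the determinants are positive, all four orthogonal factors may be taken to be rotations. Choose $R_i=V_4V_1'$.

The accumulated matrix after the block is then a multiple of $V_3\Delta\Sigma V_2'$. For $p<q$,

$$\frac{\Delta_p}{\Delta_q}\le\frac{\Delta_p\Sigma_p}{\Delta_q\Sigma_q}\le\frac{\Sigma_p}{\Sigma_q}.$$

Hence its condition number is at most the larger of those of $\Sigma$ and $\Delta$. By induction it is at most the largest condition number among $W_1,\dots,W_i$.

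Each factor in (1.2) has condition number at most $(1-\mu L)^{-1}$. Up to time $n$ there are $O(\sqrt n)$ blocks, each of length $O(\sqrt n)$. The logarithm of the condition number of $\tilde\Phi_n$ is therefore $O(\sqrt n)$, and

$$\log\|\tilde\Phi_n\|=d^{-1}\log\det\tilde\Phi_n+O(\sqrt n).$$

Stability of the plant gives $\sum_{k<n}|\tilde X_k-X_k|=O(\sqrt n)$, and (3.2) follows.

(b) The change in (a) does not affect the power. Thus (1.3) and (3.2) give $\gamma^*=\delta^*$. By causality and Parseval's identity,

$$\sum_{k<n}|X_k|^2\le(N\|H\|_\infty^2+N+1)\sum_{k<n}u_k^2.$$

Equality holds asymptotically for a tone of power $P$ at the frequency where $|H|$ is greatest, and this tone is admissible. Now use $t\le-\log(1-t)\le t/(1-\mu L)$ for $0\le t\le\mu L$.

(c) Take $n$ samples of an input with $\delta(u)$ near $\delta^*$, and bring the plant to rest. Let $V_1\Sigma V_2'$ be the resulting matrix. Append a burst realizing $V_2CV_1'$, where $C$ is the cyclic permutation matrix, which is a rotation because $d$ is odd.

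The product is a multiple of $V_2C\Sigma V_2'$, and $(C\Sigma)^d=(\det\Sigma)I$. Append $o(n)$ zeros to restore the power limit, and repeat periodically. The periodic input has $\gamma=\delta\ge\delta(u)-o(1)$ as $n\to\infty$. ∇∇∇

To compare the two criteria, let $\alpha^*$ be the largest minimum eigenvalue attainable with stationary inputs of power at most $P$. The diagonal entries of the covariance show that $\alpha^*\le P\min(1,\|H\|_\infty^2)$. Hence

$$\frac{\gamma^*}{\mu\alpha^*}\ \ge\ \frac{N}{2N+1}\max\big(\|H\|_\infty^2,\ \|H\|_\infty^{-2}\big). \tag{3.4}$$

For example, the plant $y_k=0.9y_{k-3}+u_k$ has $\alpha^*\le P$, whereas $\gamma^*>43\mu P$ at every gain allowed by (A2). Note also that $\gamma^*>\mu P/2$ however close the plant is to a pole-zero cancellation.

Part (a) explains why loss of identifiability does not rule out the trace criterion here. The tone which maximizes the trace has a covariance of rank at most two. Altering it on a set of times of density zero leaves that covariance unchanged, yet gives exponential convergence in all $d$ directions. There is no conflict with averaging theory, because the altered input depends on $\mu$.

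The restriction on the order is essential.

**Theorem 3**

*Let $N=1$ or $2$, let $(A,B_0)$ satisfy (A1), and let $B=\beta B_0$. There is a $\beta_0$, depending only on $A$ and $B_0$, such that for $\beta\ge\beta_0$, all $U$ and $\mu$ satisfying (A2), and every admissible input,*

$$-\log\|\Phi_n\|\le96\,\mu\sum_{k<n}u_k^2. \tag{3.5}$$

Thus $\gamma^*\le96\mu P$ for these plants, although $\tau$ grows like $\beta^2$. The proof is in the appendix. It rests on the fact that a real filter with at most two taps cannot null a tone of frequency strictly between $0$ and $\pi$.

The minimum eigenvalue retains a role at every order. With $e_k=X_k'v_k$, equation (1.2) gives

$$|v_{k+1}|^2\le|v_k|^2-\mu e_k^2. \tag{3.6}$$

For a unit vector $v_0$ we have $1-v_0'v_n=\mu\sum_{k<n}(v_0'X_k)e_k$. The Cauchy–Schwarz inequality and (3.6) then yield

$$\|\Phi_n\|\ge1-\Big[\mu\,\lambda_{\min}\Big(\sum_{k<n}X_kX_k'\Big)\Big]^{1/2}. \tag{3.7}$$

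A small minimum eigenvalue therefore forces a long delay before the worst-case error starts to fall. Theorem 2 says that, for $N\ge3$, it need not limit the eventual rate.

## 4. CONCLUSIONS

For plants of order at least three satisfying (A1), and gains satisfying (A2), the scalar input controls the LMS transition matrix completely up to scale. The best asymptotic rate is the determinant bound, and to first order in the gain it has the closed form $\mu\tau$. At orders one and two this fails for plants of sufficiently high gain.

The results concern the homogeneous algorithm, and the designs use knowledge of the plant and the gain. The Floquet multipliers of a periodic design vary continuously with both, but we have not estimated the tolerable mismatch or the burst length $\ell_1$. In view of (3.7), no improvement in short-horizon or tracking performance is claimed.

## Appendix

### Proof of Lemma 1

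Let $\Gamma^\circ$ be the interior of $\Gamma$. It is preserved under multiplication by $\Gamma$ on either side.

*Step 1: zeros of matrix coefficients.* For nonzero $\xi,\eta\in\Lambda^j\mathbb R^d$, the function $\eta'(\Lambda^jg)\xi$ vanishes somewhere on $\mathcal S$. Otherwise it has constant sign, by connectedness. If $\pm Y\in\mathcal C_j$, this forces

$$\eta'(\Lambda^jg_1)Y(\Lambda^jg_2)\xi=0$$

for all $g_1,g_2\in\Gamma$, and hence for all matrices $g_1,g_2$. The representation $\Lambda^j$ is irreducible, so $Y=0$, contrary to hypothesis.

*Step 2: transitivity on flags.* Some $h\in\Gamma^\circ$ has eigenvalues $\lambda_1>\dots>\lambda_d>0$. To find one, choose an element with distinct eigenvalues whose arguments are rational multiples of $\pi$, take a power, and perturb it. We work in the eigenbasis of $h$. Let $F^0$ be the standard complete flag, and let $F^j$ be the flag obtained by exchanging basis vectors $j$ and $j+1$.

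If $h$ fixes a flag $F$, then the flags sent to $F$ by elements of $\Gamma^\circ$ form an open neighbourhood of $F$. Any flag can be put in general position by $\Gamma^\circ$, after which the powers of $h$ carry it towards $F^0$. So every flag can be sent exactly to $F^0$.

By Step 1, some $g\in h\mathcal S\subset\Gamma^\circ$ has vanishing $j$th leading principal minor. The matrices with this property form a polynomial image of a vector space, and they include the transposition $(j,j+1)$. We may therefore perturb $g$ within this set so that the other leading principal minors are nonzero, as is the minor with rows $1,\dots,j-1,j+1$ and columns $1,\dots,j$. Then $h^ngF^0\to F^j$. Hence $F^j$ lies in the open $\Gamma$-invariant set $\mathcal D=\Gamma^\circ F^0$.

The flags which differ from $F^0$ at most in the $j$th subspace form a circle. On it $h$ has the repelling point $F^j$ and the attracting point $F^0$. Both belong to $\mathcal D$, so the whole circle does. Applying $\Gamma^\circ$, we see that $\mathcal D$ is closed under changing any one subspace of a flag. Any two flags are joined by finitely many such changes. Thus $\Gamma^\circ$ is transitive on flags.

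*Step 3: the identity is interior.* For each cyclic shift $\sigma$ of the basis, choose $g_\sigma\in\Gamma^\circ$ sending $F^0$ to the shifted flag, and $\hat g_\sigma\in\Gamma^\circ$ sending it back. The product of the $d$ matrices $\hat g_\sigma h^ng_\sigma$ is triangular. Its diagonal entries are $c_i(\det h)^n$, with $c_i\ne0$ independent of $n$.

In the factor for the trivial shift, replace $h$ by $h\operatorname{diag}(|c_i|^{-1/n})$, which lies in $\Gamma^\circ$ for large $n$. Squaring and rescaling the product gives a unipotent element of $\Gamma^\circ$.

A unipotent matrix is a limit of matrices of finite order. Indeed, each Jordan block is similar to a companion matrix, whose polynomial can be approximated by real polynomials having distinct roots of unity as zeros. Hence $I\in\Gamma^\circ$. The lemma follows because the group of matrices with positive determinant is connected. ∇∇∇

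### Proof of Lemma 2

Choose $\lfloor r/2\rfloor$ distinct rational multiples $\omega_1,\omega_2,\dots$ of $\pi$ in $(0,\pi)$, together with the frequency $0$ if $r$ is odd. Let $\bar w$ be a small multiple of the sum of these tones. Its regressors $\bar X_k$ are periodic and span a space $\Pi$ of dimension $r$. The recursion with factors $I-\mu\bar X_k\bar X_k'$ is therefore exponentially stable on $\Pi$.

Let $T$ be a large multiple of the period. Put $\Omega=2\pi/T$, $\nu=\omega_1+\Omega$ and $\tilde w_k=\cos\nu k$. The projection of the regressor of $\tilde w$ on $\Pi^\perp$ has the form $\Psi\zeta_k$, where $\zeta_k=(\cos\nu k,\sin\nu k)'$.

Since $r+2\le d$, the independence property after (2.1) shows that $\Psi$ has rank two. Its version with derivatives shows that $\Psi/\Omega$ tends to a matrix $\Psi_0$ of rank two as $T\to\infty$.

Let $\tilde\Pi$ be the range of $\Psi$. For small $\epsilon>0$ the regressors span $\Pi\oplus\tilde\Pi$. So $W(\epsilon)$ is a strict contraction there and is the identity on the orthogonal complement. This gives (i).

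*Reduction to two dimensions.* Write the state in $\Pi\oplus\tilde\Pi$ as $\epsilon x+v$. One step is

$$x\mapsto x-\mu\bar X_ke+O(\epsilon),\qquad v\mapsto v-\mu\epsilon^2\Psi\zeta_ke+O(\epsilon^3),$$

where $e=\bar X_k'x+\zeta_k'\Psi'v$. For $q\in\mathbb R^2$, let $x_k(q)$ be the unique $T$-periodic solution in $\Pi$ of

$$x_{k+1}=x_k-\mu\bar X_ke_k,\qquad e_k=\bar X_k'x_k+\zeta_k'q. \tag{A.1}$$

Define $G_Tq=\mu\sum_{k=0}^{T-1}\zeta_ke_k$, and let $K=-\Psi G_T\Psi'$ on $\tilde\Pi$. For fixed $T$, in the coordinates $(x-x_0(\Psi'v),\,v)$,

$$W(\epsilon)=\begin{pmatrix}\bar W+O(\epsilon)&O(\epsilon)\\ O(\epsilon^2)&I+\epsilon^2K+O(\epsilon^3)\end{pmatrix},\qquad\|\bar W\|<1.$$

This gives (iii). It also gives, locally uniformly in $\kappa$,

$$\epsilon^{-4}\det\big(W(\epsilon)-(1+\epsilon^2\kappa)I\big)\to\det(\bar W-I)\det(K-\kappa I).$$

The two remaining eigenvalues are thus $1+\epsilon^2\kappa+o(\epsilon^2)$, with $\kappa$ an eigenvalue of $K$. It remains to choose $T$ so that the eigenvalues of $K$ are non-real.

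*The phase shift.* There is a fixed nonzero $d\times2$ matrix $D$, with columns in $\Pi$, such that $D'\bar X_k=(\cos\omega_1k,\sin\omega_1k)'$. Let $J$ be the plane rotation through $\pi/2$, and put $R_k=e^{\Omega kJ}$. Then $\zeta_k=R_kD'\bar X_k$. With $s_k=DR_k'q$, equation (A.1) becomes

$$x_{k+1}+s_{k+1}=(I-\mu\bar X_k\bar X_k')(x_k+s_k)+(s_{k+1}-s_k).$$

The homogeneous part is stable and independent of $T$, so $x_k=-s_k+O(1/T)$ uniformly in $k$. Summing by parts over a period,

$$G_Tq=-\sum_kR_kD'(x_{k+1}-x_k)=\sum_k(R_k-R_{k-1})D'x_k.$$

Consequently, as $T\to\infty$,

$$G_T\to-J\int_0^{2\pi}e^{\theta J}D'De^{-\theta J}\,d\theta=-\pi\operatorname{tr}(D'D)\,J.$$

The eigenvalues of $K/\Omega^2$ therefore tend to those of $\pi\operatorname{tr}(D'D)J\Psi_0'\Psi_0$. This matrix has zero trace and positive determinant, so its eigenvalues are non-real. Any sufficiently large $T$ gives (ii). ∇∇∇

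### Proof of Lemma 3

Let $z_l=e^{2\pi il/(N+1)}$ for $l=0,1,2$. Since $N\ge3$, these points represent distinct frequencies in $[0,\pi]$, and $z_1$ is non-real. If $z,\zeta$ are $(N+1)$th roots of unity with $z\zeta\ne1$, then

$$\phi(z)'\phi(\zeta)=B(z)B(\zeta)\sum_{p=1}^N(z\zeta)^p+A(z)A(\zeta)\sum_{p=0}^N(z\zeta)^p=-B(z)B(\zeta).$$

Write $\phi(z_l)/B(z_l)=a_l+ib_l$ with $a_l,b_l$ real, and put $c_l=|a_l|^2+1$. Applying the identity to the $z_l$ and their conjugates gives

$$a_l'a_m=-1,\quad b_l'b_m=0\quad(l\ne m),\qquad a_l'b_m=0\quad(\text{all }l,m).$$

It also gives $|b_l|^2=c_l$ when $z_l$ is non-real. When $z_l$ is real, $b_l=0$.

Each matrix $M_l=(a_la_l'+b_lb_l')/c_l$ is a positive multiple of some $M(\omega)$. Let $M=M_0+M_1+M_2$. The independent vectors $a_l/\sqrt{c_l}$ have Gram matrix $I-\sigma\sigma'$, where $\sigma_l=c_l^{-1/2}$. Hence the largest eigenvalue of $M$ is $1$, and its eigenspace is $V_a\oplus V_b$. Here $V_a$ is a plane in the span of the $a_l$, and $V_b\ne0$ is the span of the $b_l$.

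Let $Q$ be the orthogonal projector on this eigenspace. Up to scale, the only linear relation among the $Qa_l/\sqrt{c_l}$ has coefficients $\sigma_l$, none of which is zero. These three vectors are thus pairwise independent, and their outer products span the symmetric operators on $V_a$. The operators $QM_lQ$ preserve $V_a$ and $V_b$ and commute on $V_b$. The Lie algebra they generate therefore has derived algebra $\mathfrak{sl}(V_a)\oplus0$.

Let $\mathcal T$ be the closure of $\{(g')^{-1}:g\in\Gamma\}$ in the space of all matrices. It is a semigroup. By (2.2), for every real $t$ it contains

$$\lim_{n\to\infty}\exp\big(n(M-I)+tM_l\big)=\exp(tQM_lQ)\,Q.$$

The limit follows from first order perturbation theory for symmetric matrices. Since both signs of $t$ are available, $\mathcal T$ contains $(g\oplus I)Q$ for every $g\in SL(V_a)$.

Take $g=\pm\operatorname{diag}(e^t,e^{-t})$ in an orthonormal basis $f_1,f_2$ of $V_a$. For $p=1,2$,

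$$e^{-t}\Lambda^p[(g\oplus I)Q]\to\pm Y_p\qquad(t\to\infty),$$

where $Y_1$ projects on $f_1$ and $Y_2$ projects on $f_1\wedge V_b$. Both are nonzero. Finally, $\Lambda^{d-p}g$ is conjugate to $(\det g)\Lambda^p(g')^{-1}$ by a fixed isomorphism. This gives the required line in $\mathcal C_{d-p}$. ∇∇∇

### Proof of Lemma 4

For bursts of length $n$, the map $(c,w)\mapsto c\Phi_n$ is polynomial, and its domain is semialgebraic with nonempty interior. The Zariski closures of these images in $GL_d(\mathbb R)$ are irreducible and increase with $n$, so they are eventually constant. Their common value is the Zariski closure of the semigroup $\Gamma$, and is therefore a Zariski connected algebraic group.

Its Lie algebra $\mathfrak g$ contains every $M(\omega)$, by (2.2). It suffices to prove that $\mathfrak g$ contains all matrices. One of the semialgebraic images then has dimension $d^2$, and so contains an open set.

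*Irreducibility.* Let $E$ be a subspace invariant under $\mathfrak g$, and hence under $\mathcal S$. Its orthogonal projector commutes with each $M(\omega)$ and so preserves each $\Pi_\omega$. By continuity, $\dim(E\cap\Pi_\omega)$ is constant on $(0,\pi)$. The planes $\Pi_\omega$ span $\mathbb R^d$, so the values $0$ and $2$ give $E=0$ and $E=\mathbb R^d$ respectively.

Suppose the value is $1$. Take $r=2$ in Lemma 2, and apply (2.3) to $s(\bar w+\epsilon\tilde w)$ with $0<s\le1$. The cases $n=0,1$ show that $\hat W=g_2^{-1}Wg_2$ preserves $E$.

The spectral projector of $\hat W$ for the eigenvalues other than $1$ is $g_2^{-1}Q_\epsilon g_2$. Here $Q_\epsilon$ projects orthogonally on $\Pi_{\omega_1}$ if $\epsilon=0$, and on $\Pi_{\omega_1}+\Pi_\nu$ if $\epsilon>0$. The trace of this spectral projector on $E$ is an integer depending continuously on $s$, and $g_2\to I$ as $s\to0$. It therefore equals $1$ for $\epsilon=0$ and $2$ for $\epsilon>0$.

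Now set $s=1$. The restriction of $\hat W$ to $E$ has one eigenvalue different from $1$ when $\epsilon=0$, and two when $\epsilon>0$. Exactly one of these two tends to $1$ as $\epsilon\to0$, so it is real. This contradicts Lemma 2. Hence $\mathfrak g$ acts irreducibly.

*Generation.* The remaining argument is classical. Since $M(0)$ has rank one, $\mathfrak g$ contains $aa'$ for a unit vector $a$. Decomposing $Y\in\mathfrak g$ into eigenvectors of $[aa',\cdot\,]$ shows that $Yaa'\in\mathfrak g$. Thus $ca'\in\mathfrak g$ for every $c\in\mathfrak ga$.

The identity $[Y,ca']a=Yc-(a'Ya)c$ shows that $\mathfrak ga$ is invariant, so it equals $\mathbb R^d$. Hence $\mathfrak g$ contains all $ca'$. The transposed argument gives all $ab'$. Their commutators, together with $aa'$, span all matrices. ∇∇∇

### Proof of Theorem 3

Multiply all signals by $\sqrt\mu$, so that the gain is $1$ and $|X_k|\le1$. Put $\eta=1/\beta$, and rescale $w$ so that $y=B_0w$ and $u=\eta Aw$. Write $X_k=\phi_\eta(z)w_k$. Constants $C$ below depend only on $A$ and $B_0$.

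Since $B_0$ has no zeros on the unit circle, $|w_k|\le C$. The input part $X_k^u$ of the regressor therefore satisfies $|X_k^u|\le C\eta$. Split $v=(x,h)$ into the coefficients of outputs and of inputs, and let

$$\mathcal R=\{v:|v|\le1,\ |x|\ge1/4\}.$$

We first prove that, for small $\eta$, every solution with $v_k\in\mathcal R$ for $k_0\le k<k_1$ satisfies

$$|h_{k_1}-h_{k_0}|\le C\eta, \tag{A.2}$$

however long the interval may be.

*Step 1: a corrected coordinate.* Put $f(v,\eta,z)=v'\phi_\eta(z)$, and consider $v\in\mathcal R$, $\eta=0$ and $|z|=1$. If $N=1$, then $f$ does not vanish, and we put $\hat h=h$.

If $N=2$, then $f=(x_1+x_2z)zB_0(z)$. It vanishes only when $z=\pm1$ and $v$ lies in $\mathcal R_\pm=\mathcal R\cap\{x_1\pm x_2=0\}$, and the zero is then simple. The two sets $\mathcal R_\pm$ are compact and disjoint. For $(v,\eta)$ near $\mathcal R_\pm\times\{0\}$, the zero continues as a smooth real function $\lambda(v,\eta)$.

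The vector field $v\mapsto\phi_\eta(\lambda(v,\eta))$ is normal to the hyperplane $f(v,\eta,\pm1)=0$ at points of that hyperplane. Following its flow to the hyperplane therefore defines a smooth map $p(v,\eta)$ near $\mathcal R_\pm\times\{0\}$, constant along flow lines. Let $\chi$ be a smooth cutoff, supported in a small neighbourhood of $\mathcal R_+\cup\mathcal R_-$ and equal to one on a smaller one. Put

$$\hat h(v,\eta)=h(v)+\chi(v)\big[h(p(v,\eta))-h(v)\big].$$

At $\eta=0$ the field has no $h$ component, so $\hat h=h$. Hence $\hat h-h$ and its first two derivatives in $v$ are $O(\eta)$.

For either value of $N$, consider

$$q(v,\eta,z)=\frac{\partial_v\hat h(v,\eta)\,\phi_\eta(z)}{f(v,\eta,z)}.$$

Near a zero of the denominator, the numerator is by construction also divisible by $z-\lambda(v,\eta)$. So $q$ is smooth for $v\in\mathcal R$, $|z|=1$ and small $\eta$. It vanishes at $\eta=0$. Its Fourier coefficients in $z$ therefore satisfy $|q_l(v)|\le C\eta(1+|l|)^{-3}$. Applying the identity $\partial_v\hat h\,\phi_\eta=qf$ to the bounded sequence $w$ gives

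$$\partial_v\hat h(v,\eta)X_k=\sum_{l\in\mathbb Z}q_l(v)\,v'X_{k-l}.$$

*Step 2: proof of (A.2).* By Taylor's formula,

$$\hat h(v_{k+1},\eta)-\hat h(v_k,\eta)=-e_k\sum_lq_l(v_k)\,v_k'X_{k-l}+O(\eta e_k^2). \tag{A.3}$$

By (3.6), $\sum e_k^2\le1$ over the interval. If $k$ and $k-l$ both lie in the interval, then

$$|v_k'X_{k-l}|\le|e_{k-l}|+|v_k-v_{k-l}|\le2\sum_m|e_m|,$$

where $m$ runs over the $|l|+1$ indices from $k$ to $k-l$. For each $l$ there are at most $|l|$ other values of $k$, and for them $|e_k\,v_k'X_{k-l}|\le1$. By the Cauchy–Schwarz inequality,

$$\sum_k|e_k\,v_k'X_{k-l}|\le3|l|+2.$$

Summing (A.3) and using $\hat h-h=O(\eta)$ proves (A.2).

*Step 3: a slow solution.* Start with $x_0=0$ and $|h_0|=1$, and put $\rho_k=|h_k|/|v_k|$. We claim that $\rho_k\ge1/2$ for all $k$ if $\eta$ is small.

One step lowers $\rho_k$ by at most $C\eta$. So any maximal interval on which $\rho_k\le\sqrt3/2$ begins at a time $k_0$ with $\rho_{k_0}\ge3/4$. Rescale so that $|v_{k_0}|=1$. As long as $|h_k|\ge1/2$ on this interval, we have $|x_k|\ge|v_k|/2\ge1/4$, and so $v_k\in\mathcal R$. Then (A.2) gives $|h_{k+1}|\ge3/4-C\eta\ge1/2$. The claim follows by induction.

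Return to the normalization $|v_0|=1$. Put $\varepsilon_k=|e_k|/|v_k|\le1$ and $\mathcal L=-\log|v_n|$. By (3.6), $\sum_{k<n}\varepsilon_k^2\le2\mathcal L$. By the claim,

$$|h_{k+1}|\ge|h_k|\,(1-2|X_k^u|\varepsilon_k).$$

We may assume $|X_k^u|\le1/4$. Then

$$\mathcal L\le-\log|h_n|\le4\sum_{k<n}|X_k^u|\varepsilon_k\le4\Big(2\mathcal L\sum_{k<n}|X_k^u|^2\Big)^{1/2}.$$

Thus $-\log\|\Phi_n\|\le\mathcal L\le32\sum_{k<n}|X_k^u|^2$. In the original units the last sum is at most $3\mu\sum_{k<n}u_k^2$, which proves (3.5). ∇∇∇
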